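# ON THE CAPACITY OF PROJECTION PURSUIT USING NEAREST NEIGHBOR ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leave-one-out nearest neighbor error of $N$ two-class sample points in $R^d$ is minimized over one-dimensional projections. Assuming uniformly regular plane marginals and a bound on sample second moments, the limit of this minimum is determined when $d\log N/N\to c<\infty$. For two identical, equally likely classes it is an explicit function of $c$ which first vanishes at $c=\log(\pi/2)$. For a regular single-index signal in Gaussian white noise, a critical $c$ is found below which every minimizer converges to the true direction and above which some wrong directions make no errors at all.

**Key Words**

Projection pursuit. Nearest neighbor error. Capacity. Overfitting. Large deviations.

## I. Introduction and Summary

Jones [1] showed that the least within-class scatter of a discriminant is an increasing function of the limiting nearest neighbor error rate of Cover and Hart [2]. Applied to a single projection, this says that the ideal first direction in projection pursuit discrimination is the one with the least limiting nearest neighbor error. His algorithm seeks that direction by fitting a series to each projection, and uses the leave-one-out ("L") estimate of the error only for stopping. Suppose instead that the L estimate is itself minimized over directions. No basis or smoothing parameter is then needed. In how many dimensions can the result be trusted, and what happens beyond them?

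The answer is governed by $c=\lim d\log N/N$. In II we find the exponential cost of an atypically small error count on a line, and prove that it is strictly concave in the class proportion. In III, under regularity assumptions (A) and (B), which allow well-conditioned log-concave classes, we determine the least error near every direction. The L estimate is uniformly consistent when $c=0$, and it has an exactly determined downward bias when $0<c<\infty$. In IV, for a fixed signal accompanied by Gaussian noise coordinates, we produce projections with no errors above a critical $c$. Two consequences are drawn in V:

* Gaussian pure noise with fair labels can be classified perfectly up to $N\sim d\log d/\log(\pi/2)$ points, and no further. The corresponding capacity of a linear discriminant is $2d$ (Cover [3]).
* In a regular single-index model the minimizing direction remains consistent, in spite of the bias, for every $c$ below the value at which the minimum error vanishes. Above that value wrong directions attain the minimum.

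The closest earlier work concerns spurious projections of a Gaussian cloud (see [4], [5] and, with class labels, [6]). It describes the empirical distributions of the projections, which can be atypical only when $d$ is at least of order $N$. The effects found here occur with $d=o(N)$, where all those distributions are uniformly accurate by the Vapnik–Chervonenkis inequality [7]. They come from the order of neighboring points. Cover [8] counted the orderings that projections induce, which gives the scale $d\log N$, but such a count does not say which orderings occur. Leave-one-out nearest neighbor criteria are used to choose projections in [9] and, in smoothed form, in [10]. I know of no earlier determination of their limiting minimum in this range. The results below do not provide an efficient way of finding the minimizers.

## II. Background: Nearest Neighbor Error on a Line and the Cost of Reducing It

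Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)\in R^d\times\{1,2\}$. The distribution and the dimension $d\ge2$ may depend on $N$. The letter $C$ always denotes a unit vector, and $q_C=(q_1,q_2)$ is the pair of densities of the measures $P(C\cdot X\in\cdot\,,\,Y=y)$. The limiting nearest neighbor error of the projection is

$$\epsilon_\infty(C)=\int\frac{2q_1q_2}{q_1+q_2}.$$

Given labelled points on a line, sort them, breaking ties by index. Let each point pick the closer of its adjacent points, the left one in case of a tie. The *error count* $\mathcal E$ is the number of points that pick the other class. A lone point counts as an error. Inserting a point changes $\mathcal E$ by at most 3, so replacing one changes it by at most 6. Cutting the sorted list in two and adding the two counts changes it by at most 2. The L estimate is $\hat\epsilon_N(C)=\mathcal E/N$, computed from the points $(C\cdot X_i,Y_i)$.

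We shall use McDiarmid's inequality [11]: if a function $F$ of $n$ independent variables changes by at most $L$ when one of them is changed, then $Ee^{\lambda(F-EF)}\le e^{n\lambda^2L^2/8}$, and hence $P(|F-EF|\ge u)\le2e^{-2u^2/(nL^2)}$.

For $\mathbf n=(n_1,n_2)$ and $n=n_1+n_2$, place $n_y$ points of class $y$ independently and uniformly in an interval. Set

$$Z_t(\mathbf n)=E\,t^{\mathcal E},\qquad 0\le t<1,$$

with $0^0=1$. Throughout, $\beta=\log(1/t)$.

**Theorem 1.** For $0\le t<1$ there is a continuous function $\Phi_t\geq 0$ on $[0,\infty)^2$, homogeneous of degree one, with the following properties. Write $\phi_t(\eta)=\Phi_t(1-\eta,\eta)$.

(a) $\log Z_t(\mathbf n)=-\Phi_t(\mathbf n)+o(n)$ uniformly as $n\to\infty$. When $t=0$ the cases $n_1=1$ and $n_2=1$ are excluded.

(b) $\phi_t$ is strictly concave on $[0,1]$ and symmetric about $1/2$, and $\phi_t\uparrow\phi_0$ as $t\downarrow0$.

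(c) $\displaystyle \phi_t(1/2)=\log\Big(\frac2{1-t}\arctan\frac{1-t}{1+t}\Big)$. In particular $\phi_0\le\phi_0(1/2)=\log(\pi/2)$.

(d) For $t>0$, $\ 2\beta\eta(1-\eta)-\frac92\beta^2\le\phi_t(\eta)\le2\beta\eta(1-\eta)$.

**Proof.** For a word $\sigma$ in the letters 1, 2, let $w_t(\sigma)=Et^{\mathcal E}$ when its letters are set on a line with independent gaps uniform on $(0,1)$. Only the ranks of the gaps matter, and uniform spacings are exchangeable. Therefore $A_t(\mathbf n)=\binom n{n_1}Z_t(\mathbf n)$ is the sum of $w_t(\sigma)$ over the words with letter counts $\mathbf n$.

*Existence of the limit.* Put $\kappa=t^2$ for $t>0$ and $\kappa=1/8$ for $t=0$. Then

$$w_t(\sigma\sigma')\ge\kappa\,w_t(\sigma)w_t(\sigma').$$

For $t>0$ this follows by cutting. For $t=0$, note that an error-free word stays error-free when an end gap is shortened. We may thus require the last gap of $\sigma$ and the first gap of $\sigma'$ to be below $1/2$, and the joining gap to be above $1/2$, at the cost of a factor $1/2$ each.

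Hence $a(\mathbf n)=\kappa A_t(\mathbf n)$ satisfies $a(\mathbf n+\mathbf m)\ge a(\mathbf n)a(\mathbf m)$ for nonzero $\mathbf n,\mathbf m$. Also $a(\mathbf n)\le e^{H(\mathbf n)}$, where $H(x)=\sum_yx_y\log((x_1+x_2)/x_y)$. Define

$$s(x)=\sup\Big\{\sum_jr_j\log a(\mathbf m_j):\ r_j\ge0,\ \sum_jr_j\mathbf m_j\le x\Big\},$$

the supremum being over finite families with $a(\mathbf m_j)>0$. This function is concave and homogeneous, and $0\le s\le H$. It is therefore continuous on the closed quadrant. Clearly $\log a(\mathbf n)\le s(\mathbf n)$.

Suppose $\mathbf n/n\to x$ with $x_1,x_2>0$. Concatenate $\lfloor(1-\theta)nr_j\rfloor$ words with counts $\mathbf m_j$ for each $j$, and finish with two constant runs. Letting $\theta\to0$ gives $\liminf n^{-1}\log a(\mathbf n)\ge s(x)$. If $x$ is on an axis, then $s(x)=0$ and two constant runs suffice. Compactness and Stirling's formula now give (a) with $\Phi_t=H-s$.

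Let $B_t$ be the compact set of $z\in[0,1]^2$ such that $a(\mathbf m)z^{\mathbf m}\le1$ for all $\mathbf m\neq0$, where $z^{\mathbf m}=z_1^{m_1}z_2^{m_2}$. For $x$ interior to the quadrant, each $z\in B_t$ gives $s(x)\le\sum_yx_y\log(1/z_y)$. Equality holds when $(\log(1/z_y))_y$ is a supergradient of $s$ at $x$, and this $z$ lies in $B_t$. Thus

$$(1)\qquad\phi_t(\eta)=\max_{z\in B_t}\Big\{(1-\eta)\log\frac{z_1}{1-\eta}+\eta\log\frac{z_2}{\eta}\Big\},\qquad0<\eta<1.$$

Put $F_t(z)=\sum_{\mathbf m\ne0}A_t(\mathbf m)z^{\mathbf m}$. By supermultiplicativity, a nonnegative $z$ belongs to $B_t$ exactly when $F_t(\theta z)<\infty$ for every $\theta<1$.

*Concavity.* We use the random cluster device of [12]. Draw an arrow from each point to its pick, and retain each arrow independently with probability $1-t$. Then $t^{\mathcal E}$ is the probability that all retained arrows join equal letters. Summing over words gives a factor $z_1^k+z_2^k$ for each cluster of $k$ points.

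Consider $k$ consecutive points with uniform inner gaps and with outer gaps $g,g'\in(0,1]$. Let $K_k(g,g')$ be the probability that their retained arrows join them into one cluster and cross neither outer gap. This kernel is symmetric by reflection. We have $K_1=t$ and $K_2\ge(1-t)^2\min(g,g')$. A gap larger than both its neighbors is never crossed, so $K_k\le2^{k-2}/(k-1)!$ for $k\ge2$. It follows that

$$K_z=\sum_k(z_1^k+z_2^k)K_k$$

defines a compact self-adjoint operator on $L_2(0,1)$, whose norm $\rho_t(z)$ is continuous in $(t,z)$. Give the whole word outer gaps equal to 1 and condition on the gaps between clusters. This yields

$$F_t(z)=K_z(1,1)+\sum_{r\ge0}\langle h,K_z^rh\rangle,\qquad h=K_z(1,\cdot).$$

For $z\ne0$ we have $h>0$. Since the kernel is nonnegative, its norm is attained at a nonnegative unit eigenfunction $f$, and $\langle h,f\rangle>0$. So $F_t(z)<\infty$ exactly when $\rho_t(z)<1$. As $\rho_t(\theta z)\le\theta\rho_t(z)$ for $\theta<1$, we conclude that $B_t=\{z\geq 0:\rho_t(z)\le1\}$.

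Take $f$ to be the eigenfunction at the midpoint of two distinct points. The function $z\mapsto\langle f,K_zf\rangle$ is a minorant of $\rho_t$, and it is strictly convex because $\langle f,K_2f\rangle>0$. Hence $\rho_t$ is strictly convex. The midpoint of two distinct points of $B_t$ can therefore be multiplied by a factor greater than 1 without leaving $B_t$. The expression in (1) is jointly concave in $(\eta,z)$, strictly concave in $\eta$ for fixed $z$, and strictly increasing along rays in $z$. This proves that $\phi_t$ is strictly concave.

Symmetry in $\eta$ and monotonicity in $t$ follow from (a). If $z\in B_0$ and $\theta<1$, then $\theta z\in B_t$ for small $t$. With (1) this completes (b).

*The value at 1/2.* By symmetry and convexity the maximum in (1) lies on the diagonal. Thus $\exp\phi_t(1/2)$ is the radius of convergence of $b(x)=\sum_{n\ge2}b_nx^{n-1}$, where $b_n=Et^{\mathcal E}$ for $n$ independent fair letters. Split the word at its largest gap, as is usual in counting permutations [13]. That gap is crossed only by a point which is alone on its side. Hence $b_2=(1+t^2)/2$ and

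$$(n-1)b_n=(1+t)b_{n-1}+\sum_{j=2}^{n-2}b_jb_{n-j},\qquad n\ge3.$$

Equivalently,

$$b'=\Big(b+\frac{1+t}2\Big)^2+\Big(\frac{1-t}2\Big)^2,\qquad b(0)=0.$$

The solution is a shifted tangent whose nearest pole is at $\frac2{1-t}\arctan\frac{1-t}{1+t}$. This is (c).

Finally $E\mathcal E=2n_1n_2/(n-1)$ for $n\ge2$, so (d) follows from Jensen's and McDiarmid's inequalities. ∎

For a pair $q$ of densities of total mass one, define

$$(2)\qquad I_t(q)=\int\Phi_t(q(x))\,dx,\qquad c^*(q)=I_0(q),\qquad L_c(q)=\max\Big\{0,\ \sup_{0<t<1}\frac{I_t(q)-c}{\log(1/t)}\Big\}.$$

We write $I_t(C)$ for $I_t(q_C)$, and so on. Note that $I_t(C)=E\,\phi_t(P(Y=2\mid C\cdot X))$. By Theorem 1, $c^*\le\log(\pi/2)$, $L_0=\epsilon_\infty$, and $L_c=0$ exactly when $c\ge c^*$. If $c^*>0$, then also

$$(3)\qquad\epsilon_\infty-\sqrt{18c}\ \le\ L_c\ \le\ \epsilon_\infty\,(1-c/c^*)_+.$$

These functionals are continuous. Indeed, if $\Phi$ is continuous and homogeneous, then for each $\theta>0$ there is a $K$ with
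$$|\Phi(x)-\Phi(x')|\le\theta(|x|+|x'|)+K|x-x'|.$$
So each $I_t$, and also $\epsilon_\infty$, is uniformly continuous in the $L_1$ norm. For $c>0$ the ratio in (2) is nonpositive when $\beta\le2c$ and is always at most $1/\beta$. Moreover $I_t$ is 1-Lipschitz in $\beta$, because $0\le\mathcal E\le n$. Thus $L_c$ can be approximated uniformly in $q$ using finitely many $t$. It is uniformly continuous in $q$ and continuous in $c$.

## III. The Minimum Error over Projections and a Uniform Consistency Property

We make two assumptions.

**(A)** There is a compact set $\mathcal K\subset L_1(R^2)$ such that, for all $N$, both $y$, and all orthonormal $C,C'$, the measure $P((C\cdot X,C'\cdot X)\in\cdot\,,\,Y=y)$ has a density in $\mathcal K$.

**(B)** For every $\gamma>0$, $\ P\big(\sup_C\sum_i(C\cdot X_i)^2>N^{1+\gamma}\big)\to0$.

Both hold for a fixed distribution with a density and finite second moments, since rotations act continuously on $L_1$. They also hold when $d\le N$ and the two classes are log-concave, with bounded mean vectors and with covariance eigenvalues bounded away from 0 and $\infty$. In that case (A) follows because weak convergence of log-concave densities to a density implies $L_1$ convergence [14]. Assumption (B) follows from the matrix Chernoff inequality [15] after truncating $|X_i|^2$ at $d\log^3N$. A further example is the noise model of IV.

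By (A), the $q_C$ lie in a compact subset of $L_1$, so they are tight and uniformly integrable. Also $\|q_C-q_{C'}\|_1\to0$ uniformly as $|C-C'|\to0$, as one sees by rotating the plane marginal.

We need some facts about the *cells* $[j\ell,(j+1)\ell)$. The *cell data* are the class and cell of every sample point. Let $\mathbf n_j$ be the class counts in cell $j$, and let $J$ be the number of occupied cells. Let $\hat q$ be the histogram, equal to $\mathbf n_j/(N\ell)$ on cell $j$, and let $q^\ell$ be the result of averaging $q$ over cells. Write $E_0$ and $P_0$ for expectation and probability when the cell data are held fixed and the points are placed independently and uniformly in their cells. For a sample from $q^\ell$ this is the conditional law.

The sum $\mathcal E^\ell$ of the error counts of the separate cells differs from $\mathcal E$ by at most $2J$. By Theorem 1(a), for fixed $t>0$,

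$$(4)\qquad\log E_0t^{\mathcal E}=\log E_0t^{\mathcal E^\ell}+o(N)=-NI_t(\hat q)+o(N)\qquad\text{whenever }J=o(N).$$

If $\ell\to0$ and $N\ell\to\infty$, then uniformly over $q$ in a compact subset of $L_1$, for a sample from $q$ or from $q^\ell$,

$$(5)\qquad E\|\hat q-q\|_1\to0,\qquad EJ=o(N).$$

To see this, note that $\|q^\ell-q\|_1\to0$ and restrict to $[-R,R]$ by tightness. There are $O(R/\ell)$ cells there, and their total expected sampling error is $O(\sqrt{R/(N\ell)})$.

**Lemma 1.** Suppose a bounded function $F$ of $N$ arguments changes by at most $L$ when one argument is changed. If $\mu,\nu$ are probability measures with $\|\mu-\nu\|_1\le\delta$, then

$$\Big|\log\int e^Fd\mu^N-\log\int e^Fd\nu^N\Big|\le N\delta e^L.$$

**Proof.** Replace the factors one at a time. Integrating out the other arguments leaves a function $g$ with $\sup g\le e^L\inf g$. So each replacement changes the integral by a factor of at most $1+\delta e^L$. ∎

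**Lemma 2.** Assume (A) and (B). Fix $\gamma>0$, and let $\mathcal N$ be a deterministic set of $e^{O(N)}$ directions. Then the supremum of $|\hat\epsilon_N(C')-\hat\epsilon_N(C)|$ over $C\in\mathcal N$ and $|C'-C|\le N^{-1-\gamma}$ tends to zero in probability.

**Proof.** Put $h=N^{-1-\gamma/2}$. By (B), with probability tending to one, every such change of direction moves at most $N^{1-\gamma/2}$ points by more than $h$. Moving these points last changes $\mathcal E$ by $o(N)$.

Under displacements of at most $h$, a point keeps its pick unless one of two things happens. Either its two adjacent gaps differ by at most $4h$, or the gap just beyond its pick is at most $4h$. Reveal the projections on $C$ in order of index. Call an index *unlucky* if its point falls within $4h$ of

* an earlier point,
* the midpoint of two consecutive earlier points, or
* the reflection of one of two consecutive earlier points in the other.

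The last revealed member of any offending pair or triple is unlucky. Each index belongs to at most two consecutive pairs and three consecutive triples of the final list. So the number of points which can change their pick is at most 7 times the number of unlucky indices.

Given the past, the unlucky positions have Lebesgue measure at most $32Nh\to0$. By uniform integrability their probability is at most some $p_N\to0$, independent of $C$. The probability of $\theta N$ or more unlucky indices is thus at most $2^Np_N^{\theta N}$. For each $\theta>0$ this tends to zero even after summing over $\mathcal N$. ∎

**Theorem 2.** Assume (A) and (B), and let $d\log N/N\to c<\infty$.

(a) If $c=0$, then $\sup_C|\hat\epsilon_N(C)-\epsilon_\infty(C)|\to0$ in probability.

(b) Let $c>0$, and let $r_N\to0$ with $\log(1/r_N)=o(\log N)$. Then

$$\sup_C\Big|\min_{|C'-C|\le r_N}\hat\epsilon_N(C')-L_c(C)\Big|\to0\quad\text{in probability}.$$

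In either case $\min_C\hat\epsilon_N(C)-\inf_CL_c(C)\to0$ in probability.

**Proof.** For each $\gamma>0$ the unit sphere has an $N^{-1-\gamma}$-net $\mathcal N$ with

$$|\mathcal N|\le(3N^{1+\gamma})^d=\exp\{(1+\gamma)cN+o(N)\}.$$

*Part (a).* Take $\ell=N^{-1/2}$. Replacing $q_C$ by $q_C^\ell$ changes $E\hat\epsilon_N(C)$ by at most $6\|q_C-q_C^\ell\|_1$. The formula for $E\mathcal E$ in the proof of Theorem 1 gives $E_0\mathcal E=N\epsilon_\infty(\hat q)+O(J)$. Hence, by (5), $E\hat\epsilon_N(C)-\epsilon_\infty(C)\to0$ uniformly in $C$. Since $|\mathcal N|=e^{o(N)}$, McDiarmid's inequality proves (a) on the net. Lemma 2 extends it to the sphere.

*Part (b), lower bound.* Fix $t\in(0,1)$ and $\zeta>0$, and let $\theta>0$ be small. Choose a fixed $\ell$ with $\|q_C^\ell-q_C\|_1\le\theta/2$ for all $C$. Let $\mathcal T_C$ be the event that $\|\hat q-q_C\|_1\le\theta$ and $J\le N^{3/4}$ for the projection on $C$.

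With probability tending to one, all the $\mathcal T_C$ hold together. For the first condition, tightness reduces the matter to finitely many cells. Slabs have Vapnik–Chervonenkis dimension $O(d)=o(N)$, so their empirical frequencies in each class are uniformly consistent [7]. For the second condition, (B) shows that at most $\sqrt N$ projections exceed $\sqrt N$ in modulus.

The function $F=-\beta\mathcal E-\log E_0t^{\mathcal E}$ changes by at most $12\beta$ when one sample point is changed. Under $q_C^\ell$ we have $Ee^F=1$. By Lemma 1, $Ee^F\le\exp(N\theta e^{12\beta})$ under $q_C$. For $\theta$ small enough and $N$ large, (4) and Markov's inequality then give

$$P\big(\mathcal T_C,\ \beta\hat\epsilon_N(C)\le I_t(C)-c-2\zeta\big)\le e^{-N(c+\zeta)}$$

for every $C$. Sum over $\mathcal N$, with $\gamma c<\zeta$, and apply Lemma 2. Since $\zeta$ is arbitrary and finitely many $t$ approximate $L_c$, we obtain $\hat\epsilon_N(C)\ge L_c(C)-o_P(1)$ uniformly on the sphere. The lower bound in (b) follows by continuity of $L_c$.

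*Part (b), upper bound.* It suffices to prove the following. If $q_{C_N}\to q$ in $L_1$ along a subsequence, with $C_N$ deterministic, and if $\varepsilon>L_c(q)$, then along that subsequence

$$(6)\qquad\limsup E\min_{|C'-C_N|\le r_N/2}\hat\epsilon_N(C')\le\varepsilon.$$

Indeed, by compactness (6) bounds the expected minimum by $L_c(C)+o(1)$ uniformly in the center $C$. The minimum changes by at most $6/N$ with one sample point. McDiarmid's inequality can therefore be summed over an $r_N/2$-net, which has $e^{o(N)}$ points.

Choose $\varepsilon'<\varepsilon$ and $0<c_1<c_2<c$ with $L_{c_1}(q)<\varepsilon'$. Choose $\gamma>0$ with $(1-2\gamma)c>c_2$, and set $\ell=N^{-1+\gamma}$. All estimates below are uniform over $|C'-C_N|\le r_N/2$.

We first show that, with probability tending to one, the cell data for $C'$ satisfy

$$(7)\qquad P_0(\mathcal E\le N\varepsilon)\ge e^{-Nc_2}.$$

Put $\Lambda(\beta)=N^{-1}\log E_0\exp(-\beta\mathcal E^\ell)$. By (4) and (5), $\Lambda(\beta)\to-I_t(q)$ in probability. The convergence is uniform on bounded intervals of $\beta$, since all these functions are 1-Lipschitz. The function $\Lambda(\beta)+\beta\varepsilon'$ vanishes at 0. It is positive at $1/\varepsilon'$ with probability tending to one, because $I_t\le\log(\pi/2)<1$. Let $\beta$ minimize it between these two points, and tilt $P_0$ by $\exp(-\beta\mathcal E^\ell)$.

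The tilted mean of $\mathcal E^\ell$ is at most $N\varepsilon'$, with equality unless $\beta=0$. The cells remain independent, so the tilted variance is at most $N$ times the largest cell count. This is $o_P(N^2)$, by (5) and $\ell\to0$. Undoing the tilt on a window of width $o(N)$ about the mean gives

$$P_0(\mathcal E\le N\varepsilon)\ge\exp\{N(\Lambda(\beta)+\beta\varepsilon')-o(N)\}\ge\exp\{-Nc_1-o(N)\}.$$

The last step uses $I_t(q)\le c_1+\beta\varepsilon'$. This proves (7).

Next let $\tau=N^{-1+2\gamma}$. By volume comparison, the cap $|C'-C_N|\le r_N/2$ contains a $\tau$-separated set $V$ with $|V|\ge(r_N/4\tau)^{d-1}\ge e^{Nc_2}$ for large $N$. Fix $b>0$ and put

$$g=\exp\{-b(\mathcal E-N\varepsilon)_+\},\qquad h=\frac{g}{\max(E_0g,\ e^{-Nc_2})}.$$

Write $h(C')$ for the value of $h$ on the projection $C'$. Then $h\le e^{Nc_2}$, and $\log h$ changes by at most $12b$ with one sample point. Under $q_{C'}^\ell$, (7) gives $Eh\to1$. Lemma 1 therefore yields

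$$(8)\qquad Eh(C')=e^{o(N)},\qquad Eh(C')^2\le e^{Nc_2+o(N)}.$$

Let $C',C''\in V$ be distinct, at angle $\alpha$, so that $\sin\alpha\ge\tau/2$. In either class the joint density of the two projections has the form

$$f(x,x')=\frac1{\sin\alpha}\,k\Big(x,\frac{x'-x\cos\alpha}{\sin\alpha}\Big),\qquad k\in\mathcal K.$$

Translating $f$ by at most $\ell$ in each coordinate translates $k$ by at most $5\ell/\tau\to0$. Translation is uniformly continuous on $\mathcal K$. Hence averaging $f$ over products of cells changes it by $o(1)$ in $L_1$. Under the averaged densities, given both sets of cell data, the two lists of positions are independent and uniform in their cells. The mean of $h(C')h(C'')$ is then at most 1. A further use of Lemma 1 gives

$$(9)\qquad Eh(C')h(C'')\le e^{o(N)}.$$

By (8) and (9), the average $S=|V|^{-1}\sum_{C'\in V}h(C')$ has $ES=e^{o(N)}$ and $ES^2\le e^{o(N)}$. The Paley–Zygmund inequality shows that $S\ge ES/2$ with probability at least $e^{-o(N)}$. On this event some $C'\in V$ has $g\ge e^{-Nc_2-o(N)}$, and so

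$$\hat\epsilon_N(C')\le\varepsilon+c_2/b+o(1).$$

By McDiarmid's inequality, the minimum cannot fall a fixed distance below its mean with so large a probability. (This way of strengthening a second moment bound is due to Frieze [16].) Letting $b\to\infty$ proves (6). ∎

Thus for $c>0$ the overfitting is available arbitrarily close to every direction. By (3) it removes at least the fraction $\min\{1,c/\log(\pi/2)\}$ of the limiting error, for every distribution satisfying (A) and (B).

## IV. Constructing Projections with No Errors

Above the critical value, Theorem 2 leaves $o(N)$ errors. We now remove them in the following *noise model*. Let $X=(U,G)$, where $(U,Y)$ has a fixed distribution on $R^m\times\{1,2\}$. Both classes have positive probability, and $U$ has a density and moments of all orders. The vector $G$ is standard normal in $R^{d-m}$ and independent of $(U,Y)$.

Any orthonormal pair of projections has the law of such a pair for $(U,G_1,G_2)\in R^{m+2}$, so (A) holds. We also use the following bound [17]: for a $k\times p$ standard normal matrix with $k\le p$, all singular values lie within $\sqrt k+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$. In particular (B) holds when $d\le N$.

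**Lemma 3.** Let $0<\gamma<1/4$, $\ 0<c_2<(1-2\gamma)c$ and $p\log N/N\to c<\infty$. Let $\Gamma$ be the standard normal law on $R^n$, and let $\psi\,d\Gamma$ be a probability measure with $\psi\le e^{Nc_2}$. Suppose the two measures admit a coupling $(Z,\tilde Z)$ with $|Z-\tilde Z|^2\le N^{-1+3\gamma}$ almost surely. If $\mathbf G$ is an $n\times p$ standard normal matrix, then the average $S$ of $\psi(\mathbf Gv)$ over unit vectors $v$ tends to 1 in mean square, uniformly in $n$ and $\psi$.

**Proof.** We have $ES=1$ and $ES^2=E\,M(v\cdot v')$. Here $v,v'$ are independent uniform unit vectors, and $M(\rho)=E\psi(Z)\psi(Z')$ for standard normal vectors with coordinatewise correlation $\rho$. Clearly $M\le e^{Nc_2}$. The Hermite expansion of $\psi$ gives $M(\rho)\le M(|\rho|)$.

For $0\le\rho<1$ we have $M(\rho)=\int\tilde f^2/f$, where $f$ and $\tilde f$ are the densities of

$$\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi\qquad\text{and}\qquad\sqrt\rho\,\tilde Z+\sqrt{1-\rho}\,\xi,$$

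and $\xi$ is an independent standard normal vector. This integral is jointly convex in $(f,\tilde f)$. Conditioning on the coupling, as in the shift reduction of [18], gives

$$M(\rho)\le E\exp\frac{\rho|Z-\tilde Z|^2}{1-\rho}\le\exp\frac{N^{-1+3\gamma}}{1-\rho}.$$

Put $u=1-|v\cdot v'|$. The usual bound for spherical caps gives $P(u\le x)\le(2x)^{(p-1)/2}$. We divide $ES^2$ into three parts.

* The range $u\ge1/4$ contributes at most $\exp(4N^{-1+3\gamma})\to1$.
* The range $N^{-2+4\gamma}\le u<1/4$ contributes at most $2^{-(p-1)/2}\exp(N^{1-\gamma})\to0$.
* The remaining range contributes at most $e^{Nc_2}(2N^{-2+4\gamma})^{(p-1)/2}\to0$. ∎

**Theorem 3.** In the noise model, let $C_N$ be deterministic directions with

$$\limsup c^*(C_N)<\liminf d\log N/N.$$

Then, with probability tending to one, there is a direction $C'$ with $\hat\epsilon_N(C')=0$ and $|C'-C_N|=o(1)$. It can be obtained by altering only the noise coordinates of $C_N$ and normalizing.

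**Proof.** Pass to a subsequence with $q_{C_N}\to q$. Choose $c^*(q)<c_1<c_2<c<\liminf d\log N/N$, and take $\gamma$ as in Lemma 3. Fix $0<\theta\le1/100$ with $c_1+9\theta<c_2$. Set

$$\ell=N^{-1+\gamma},\qquad R=N^{\gamma/4},\qquad\delta=1/\log N.$$

Let $s_i=C_N\cdot X_i$. With probability tending to one, $\max|s_i|\le R/2$. Let $G_i'$ consist of $p'=\lfloor cN/\log N\rfloor$ coordinates of $X_i$ along orthonormal noise directions orthogonal to $C_N$. These are independent of all the $(s_i,Y_i)$.

*Anchors.* Let $J_0=O(N^{1-3\gamma/4})$ be the number of cells meeting $[-R,R]$. Call the first $2J_0$ sample points of each class *anchors*; they exist with probability tending to one. To each of these cells $[j\ell,(j+1)\ell)$ assign two class 1 anchors with target $(j+\theta)\ell$ and two class 2 anchors with target $(j+4\theta)\ell$. Let $b$ be the shortest vector for which $s_i+G_i'\cdot b$ equals its target for every anchor. By the singular value bound, with probability tending to one,

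$$|b|^2=O(J_0R^2/p')=O(N^{-\gamma/4}\log N).$$

We seek $C'$ proportional to $C_N+b+\delta v$, where $v$ is a unit vector orthogonal to all the anchors' $G_i'$. Such $v$ fill the unit sphere of a space of dimension $p=p'-4J_0$. Before normalization the anchors lie on their targets, and the other $n=N-4J_0$ points lie at

$$W_i=s_i'+\delta(\mathbf Gv)_i,\qquad s_i'=s_i+G_i'\cdot b.$$

Let $\mathcal F$ be generated by all the $s_i,s_i',Y_i$ and the anchors' $G_i'$. Since $b$ lies in the span of the latter, $\mathbf G$ is a standard normal $n\times p$ matrix given $\mathcal F$. With probability tending to one, $\max|s_i'|\le R$, and we assume this below.

*Typical cell data.* Given $\mathcal F$, consider the points $W_i=s_i'+\delta Z_i$ with $Z\sim\Gamma$. Call their cell data *typical* if all of them lie in the $J_0$ cells and $\sum_j\Phi_0(\mathbf n_j)\le Nc_1$.

Conditionally only on the labels and the anchors' data, the $W_i$ are independent. Their class densities are those of $s_i$ convolved with a normal density of variance $|b|^2+\delta^2\to0$. Applying (5) to each class and using the continuity of $I_0$, we see that the cell data are typical with probability tending to one. Hence their conditional probability of being typical, given $\mathcal F$, tends to one in probability.

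*The probability of success.* Call a configuration, including the anchors, *successful* if every point is strictly closer to another point of its own class than to any point of the other class. We claim that for typical cell data and large $N$,

$$(10)\qquad\Gamma(\text{success}\mid\text{cell data})\ge e^{-Nc_2}.$$

On each of the $J_0$ cells the density of $W_i$ varies by a factor $\exp O(R\ell/\delta^2)=1+o(1)$. At the cost of a factor $e^{o(N)}$ we may therefore use uniform placement.

Rescale a cell to $[0,1)$ and put

$$D_1=[\theta,2\theta),\qquad D_2=[4\theta,5\theta),\qquad D=[7\theta,1-\theta).$$

These zones are at least $2\theta$ apart, also across cell boundaries, and $D_y$ contains two anchors of class $y$. Let $n_0$ be a large constant.

* If the cell has fewer than $n_0$ of the $W_i$, require those of class $y$ to fall in $D_y$. This has probability at least $\theta^{n_0}$.
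* Otherwise, require any $W_i$ which is the only one of its class $y$ in the cell to fall in $D_y$. Require the rest to fall in $D$, to make no errors among themselves, and to have all gaps below $\theta$.

The ranks of the gaps are independent of their sorted values. So by Theorem 1(a), for $n_0$ large the second requirement has probability at least $\exp\{-\Phi_0(\mathbf n_j)-9\theta(n_{j1}+n_{j2})\}$. The requirements for all cells together imply success almost surely. They have probability at least $\exp\{-N(c_1+9\theta)-O(J_0)\}$, which proves (10).

*Conclusion.* For typical cell data put

$$\psi=\frac{1\{\text{success}\}}{\Gamma(\text{success}\mid\text{cell data})},$$

and otherwise put $\psi=1$. Then $\psi\le e^{Nc_2}$, and $\psi\,d\Gamma$ gives the cell data the same law as $\Gamma$ does. The two measures can thus be coupled with $|Z-\tilde Z|^2\le N\ell^2/\delta^2\le N^{-1+3\gamma}$.

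By Lemma 3, applied given $\mathcal F$, the average of $\psi(\mathbf Gv)$ tends to 1 in probability. The part of this average coming from atypical cell data has mean tending to zero. With probability tending to one, some $v$ therefore has typical cell data and $\psi(\mathbf Gv)>0$. This $v$ is successful. ∎

## V. An Application to Discrimination in White Noise

### A. Pure Noise

When $Y$ is independent of $X$ and the classes are equally likely, $I_t(C)=\phi_t(1/2)$ for every $C$. Theorems 1–3 give the following.

**Corollary.** Suppose $Y$ is a fair label independent of $X$, assumptions (A) and (B) hold, and $d\log N/N\to c<\infty$. Then, in probability,

$$\min_C\hat\epsilon_N(C)\to\max\left\{0,\ \sup_{0<t<1}\frac{\log\big(\frac2{1-t}\arctan\frac{1-t}{1+t}\big)-c}{\log(1/t)}\right\}.$$

The limit is positive exactly when $c<\log(\pi/2)$. If $X$ is standard normal, the probability that some projection makes no errors tends to 0 for $c<\log(\pi/2)$ and to 1 for $c>\log(\pi/2)$.

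Some values of the limit follow. The true error of every classifier here is 50%.

| $c$ | 0 | .0102 | .0492 | .130 | .261 | .452 |
|---|---|---|---|---|---|---|
| Limiting minimum error (%) | 50 | 40.8 | 30.1 | 18.5 | 7.7 | 0 |

### B. One Informative Direction

Return to the noise model. Assume that the density of $U$ is positive almost everywhere on a connected open set $Q$ and zero outside it. Assume also that $\eta(U)=P(Y=2\mid U)$ is a nonconstant function of $u_*\cdot U$ for a unit vector $u_*$. Put

$$C_*=(u_*,0),\qquad c^*=E\phi_0(\eta(U)),\qquad P_2=P(Y=2).$$

By strict concavity, $c^*<\phi_0(P_2)\le\log(\pi/2)$.

**Theorem 4.** Under these assumptions, let $d\log N/N\to c<\infty$.

(a) If $c<c^*$, then every choice of minimizer $\hat C$ of $\hat\epsilon_N$ satisfies $|\hat C\cdot C_*|\to1$ and $\hat\epsilon_N(\hat C)\to L_c(C_*)>0$ in probability.

(b) If $c>c^*$, there is a $\theta>0$ such that, with probability tending to one, some direction with $|C\cdot C_*|\le1-\theta$ makes no errors.

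(c) If $c>\phi_0(P_2)$, then with probability tending to one some direction involving only the noise coordinates makes no errors.

**Proof.** Let $u$ be the $U$-part of $C$. Then $C\cdot X=u\cdot U+\sqrt{1-|u|^2}\,Z$, with $Z$ standard normal and independent of $(U,Y)$. So $q_C$ depends only on $u$, and continuously, over the closed unit ball of $R^m$.

The posterior probability given $C\cdot X$ is $E(\eta(U)\mid C\cdot X)$. By Theorem 1(b) and Jensen's inequality,

$$(11)\qquad I_t(C)>I_t(C_*)\ \text{ for all }t,\qquad\epsilon_\infty(C)>\epsilon_\infty(C_*),$$

unless $\eta(U)$ is almost surely a function of $C\cdot X$. In that case the distributional gradient of $\eta$ on $Q\times R$ is parallel both to $(u_*,0)$ and to $(u,\sqrt{1-|u|^2})$. This set is connected and $\eta$ is not constant, so $u=\pm u_*$. Thus (11) holds for all other $u$.

If $0<c<c^*$, the supremum defining $L_c(C_*)$ is positive and is attained at some $t\in(0,1)$. Using this $t$ in (11) shows that $L_c(C)>L_c(C_*)$ unless $u=\pm u_*$. For $c=0$ the same conclusion follows from $L_0=\epsilon_\infty$. Compactness and Theorem 2 prove (a).

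If $c>c^*$, continuity gives $c^*(C)<c$ for $u=(1-2\theta)u_*$ with $\theta$ small. Theorem 3 then proves (b). Taking $u=0$, for which $c^*(C)=\phi_0(P_2)$, proves (c). ∎

For $0<c<c^*$, then, the minimized L estimate has the wrong limit but selects the right direction. The reason is that overfitting replaces the criterion $2\eta(1-\eta)$ by the functions $\phi_t(\eta)$, and these are still strictly concave. Recovery of the direction at $c=c^*$ itself is not decided here.
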